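# Market Timing in Stochastic Forest Rotation: The First-Order Value of Small, Fast, Reversible Price Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper adds a fluctuating timber price to the Wicksell and Faustmann thinning-and-harvesting problems for a stand that grows as a one-dimensional diffusion. The price is $1+\varepsilon f(Z(t/\varepsilon))$, where $Z$ is a stationary reversible Markov process that is independent of growth and satisfies spectral gap and moment conditions. The constant-price problem is assumed to have nondegenerate optimal cutting levels, and a minimum cutting size is imposed. Let $w(k)$ be the value of timing the market alone at a cost $k$ per unit time, and let $\kappa$ be the opportunity cost of waiting at a cutting level. Up to $o(\varepsilon)$, the optimal value equals the value at a constant price whose premium is $\varepsilon$ times the *average of $w(k)$ over $0<k<\kappa$*. Waiting for a fixed size and then watching only the market earns $w(\kappa)$ in place of this average, which is strictly less for every fixed nonconstant price model. The limiting law of the selling price and the mean square deviation of the cutting size are also determined. The formulas come from a conservation law for a free-boundary problem that does not have to be solved.

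**Keywords.** forest rotation, thinning, stochastic prices, optimal stopping, reversible Markov process, singular perturbation.

## 1 Introduction

Consider a stand that passes through regimes $y=1,\dots,N$. For $N=2$ these are the dense and thinned states of Helmes and Stockbridge [9]. In regime $y$ the size of the stand follows

$$dX(t)=\mu_y(X(t))\,dt+\sigma_y(X(t))\,dW(t). \tag{1.1}$$

Each regime is ended by an intervention, the last of which is the harvest. The Wicksell problem ends there, while in the Faustmann problem the cycle repeats. An intervention at time $t$ pays

$$g_y(X(t-))+\varepsilon\,q_y(X(t-))\,f_y(Z(t/\varepsilon)). \tag{1.2}$$

Here $q_y$ is the volume sold, $g_y$ is the net profit at the reference price $1$, and $1+\varepsilon f_y$ is the current price. The process $Z$ describes the market. The scaling gives the same order to the gain from waiting for a better price and the cost of doing so. Let $V^\varepsilon$ be the supremum of the expected sum of the payments, discounted at rate $\alpha>0$.

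For a constant price, [9] obtains cutting levels $b_y$ and a value $V^0$. Its concluding remarks suggest making the long-term plan with a deterministic price and consulting a stochastic price model when the sale draws near. This raises two questions. Which deterministic price gives the correct value of the forest? How much is lost by separating the two decisions?

We formalize the suggestion as a *two-step policy*: wait until the stand reaches a preassigned size, and then choose the date of sale by watching only the market. Let $V^\varepsilon_{\rm two}$ be the best value of such policies. The short-term problem on its own has value

$$w_y(k)=\sup_{E\tau<\infty}E\big[f_y(Z(\tau))-k\tau\big],\qquad k>0, \tag{1.3}$$

where $Z$ is stationary and observed from time $0$. Define

$$\overline w_y(\kappa)=\frac1\kappa\int_0^\kappa w_y(k)\,dk. \tag{1.4}$$

Let $\kappa_y$ be the opportunity cost of waiting at $b_y$, per unit of volume, and let $d_y$ be the total expected discount factor of the interventions of type $y$ at the constant price. For an independent reversible market, and under Conditions 1.1 and 1.2 below, Theorem 3.1 gives

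$$
\begin{aligned}
V^\varepsilon&=V^0+\varepsilon\sum_y d_y\,q_y(b_y)\,\overline w_y(\kappa_y)+o(\varepsilon),\\
V^\varepsilon_{\rm two}&=V^0+\varepsilon\sum_y d_y\,q_y(b_y)\,w_y(\kappa_y)+o(\varepsilon).
\end{aligned}\tag{1.5}
$$

The correct planning price is therefore $1+\varepsilon\overline w_y(\kappa_y)$. Separating the decisions loses value at the same order as the whole benefit of market timing. In an Ornstein–Uhlenbeck example, it loses about four fifths of that benefit.

The first formula is not an averaging principle. Near $b_y$, growth and price vary on the same time scale, and the limiting stopping problem depends on both. Reversibility supplies a conserved quantity that determines its value.

The rotation problem with diffusion growth and a constant price was solved by Willassen [15], and thinning was added in [9]. Clarke and Reed [4] treat random growth together with a geometric Brownian price. Reservation prices for independent offers go back to Brazee and Mendelsohn [2], and Insley and Rollins [10] solve a rotation problem with mean-reverting prices numerically. Problem (1.3) is classical; see Christensen and Sohr [3]. Fouque, Papanicolaou and Sircar [7] develop expansions in which a fast factor enters the volatility rather than the payoff. The closest asymptotic results concern restricted stopping opportunities. Dupuis and Wang [6] find the first-order loss caused by a fine time grid, and Poisson opportunities are studied in [5, 17]. We are not aware of an earlier version of (1.5) or of the identity behind it.

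The proofs borrow the change of measure of Beibel and Lerche [1], Poisson stopping from [5], a Wald-type stopping problem of the kind studied by Graversen and Peskir [8], and the variational view of reversible stopping problems due to Nagai [11].

Section 2 establishes the conservation law and treats a single intervention. Section 3 proves (1.5), describes the behavior of nearly optimal policies and gives examples. Moment estimates are collected in Appendix A.

### 1.1 Detailed Formulation

On $(0,\infty)$, let $\mu_y$ be continuous and let $\sigma_y$ be positive and continuously differentiable. Both endpoints are inaccessible and $\infty$ is natural. Write $A_y$ for the generator and $\psi_y$ for the positive increasing solution of $A_y\psi=\alpha\psi$.

Each occurrence of regime $y$ starts from a law $\pi_y$ and uses fresh randomness, independent of $Z$. The law $\pi_y$ has compact support in $(0,\ell_y)$. Intervention is permitted once the stand has reached the minimum size $\ell_y$ in the current regime. This prevents unlimited instantaneous rotations when the price is high. The manager observes $X$ and $Z$, and an infinite intervention time earns nothing.

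A two-step policy uses levels $x_y\ge\ell_y$, which may depend on $\varepsilon$ and on the law of the market. The delay after $x_y$ is reached may use the information available at that moment and the subsequent market, but not the subsequent growth.

As in [9], the constant-price solution is described by numbers $K_y$ satisfying

$$G_y=g_y+K_{y+1},\qquad M_y=\sup_x\frac{G_y(x)}{\psi_y(x)},\qquad K_y=M_y\int\psi_y\,d\pi_y .$$

Here $K_{N+1}=0$ for the Wicksell problem and $K_{N+1}=K_1$ for the Faustmann problem. In both cases $V^0=K_1$.

**Condition 1.1** *Such numbers $K_y$ exist. The functions $g_y$ and $q_y\ge0$ are continuous, $g_y$ is bounded below, and:*

(a) *$M_y>0$ is attained at a point $b_y>\ell_y$, the function $g_y$ is $C^2$ near $b_y$, $q_y(b_y)>0$, and*
$$\kappa_y:=\frac{(\alpha-A_y)G_y(b_y)}{q_y(b_y)}>0;$$

(b) *outside each neighborhood of $b_y$, $M_y\psi_y-G_y\ge c(\psi_y+q_y)$ for some $c>0$;*

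(c) *$q_y\le C(1+\psi_y^\beta)$ for some $C$ and some $\beta\in(0,1)$.*

Put $D_y=\int\psi_y\,d\pi_y/\psi_y(b_y)$. The weights in (1.5) are

$$d_y=D_1\cdots D_y\quad\text{(Wicksell)},\qquad d_y=\frac{D_1\cdots D_y}{1-D_1\cdots D_N}\quad\text{(Faustmann)}.$$

The market $Z$ is a stationary Borel right process, for example a Feller process, that is reversible with respect to its invariant probability $\nu$. The functions $f_y$ are Borel and the paths $f_y(Z(t))$ are right-continuous. Write $P_t$ for the semigroup on $L^2(\nu)$, $\mathcal L$ for its self-adjoint generator, and

$$\langle h\rangle=\int h\,d\nu,\qquad \|h\|^2=\langle h^2\rangle,\qquad \mathcal E(h)=\|(-\mathcal L)^{1/2}h\|^2 .$$

Every positive recurrent one-dimensional diffusion is reversible, as is any vector of independent ones.

**Condition 1.2** *There are $C_0<\infty$ and $r>2$ such that, for each $f=f_y$:*

(a) *$\|P_th-\langle h\rangle\|\le e^{-t/C_0}\|h-\langle h\rangle\|$ for all $h\in L^2(\nu)$;*

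(b) *$E\sup_{t\le1}f_+(Z(t))^r\le C_0$;*

(c) *$E\zeta^r\le C_0$, where $\zeta=\inf\{t\ge 0:f(Z(t))\ge-C_0\}$.*

By (a), the hitting time of a set of positive measure has an exponential tail. Thus (c) is automatic for any single market after enlarging $C_0$. It is included because our estimates are uniform over all markets with the same $C_0$ and $r$, so the market may depend on $\varepsilon$.

Unless otherwise indicated, constants $c,C$ depend only on $C_0$, $r$ and the forest data. We use the dynamic programming principle for optimal stopping [12] without further comment.

## 2 A Single Intervention

Throughout this section the index $y$ is dropped and $Z_t=Z(t)$.

### 2.1 Auxiliary Problem and Conservation Law

Near the cutting level, the rescaled stand is a Brownian motion and missing the level causes a quadratic loss. The following theorem evaluates this local problem. It needs reversibility but not Condition 1.2.

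**Theorem 2.1** *Let $|f|\le L$, and let $B$ be a standard Brownian motion independent of $Z$. If $\kappa,R>0$ and $\kappa R^2>8L$, then*

$$\overline w(\kappa)-\frac{L^2}{2\kappa R^2}\ \le\ \sup_{E\tau<\infty}E\big[f(Z_\tau)-\kappa(|B_\tau|-R)^2\big]\ \le\ \overline w(\kappa). \tag{2.1}$$

*Proof.* Put $\theta=2\kappa R$. Since $EB_\tau^2=E\tau$, the expectation in (2.1) equals $E[\theta|B_\tau|+f(Z_\tau)-\kappa\tau]-\kappa R^2$.

First allow stopping only at the points of an independent Poisson process of rate $n$. Over integrable stopping times of this kind, define

$$W^n_k(z)=\sup E_z[f(Z_\tau)-k\tau],\qquad U(s,z)=\sup E_z[\theta|s+B_\tau|+f(Z_\tau)-\kappa\tau].$$

*Step 1: the short-term problem.* We have $|W_k^n|\le L+k/n$. Conditioning on the first Poisson point gives $(n-\mathcal L)W_k^n=n\max(W_k^n,f)-k$, or

$$\mathcal LW_k^n=k-n(f-W_k^n)_+ .$$

Hence $W_k^n$ minimizes the convex functional

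$$I_k(h)=\tfrac12\mathcal E(h)+k\langle h\rangle+\tfrac n2\|(f-h)_+\|^2 .$$

The minimum is concave in $k$, with supergradient $\langle W_k^n\rangle$. It lies between $-k(L+k/n)$ and $I_k(L)=kL$, so it tends to zero as $k\downarrow0$. Therefore

$$\min I_\kappa=I_\kappa(W_\kappa^n)=\int_0^\kappa\langle W_k^n\rangle\,dk. \tag{2.2}$$

*Step 2: behavior at infinity.* The function $U$ is even, convex and $\theta$-Lipschitz in $s$. For $s\ge0$ put $u(s,z)=U(s,z)-\theta s$, which is convex and nonincreasing in $s$. Since $EB_\tau=0$,

$$u(s,z)=\sup E_z[2\theta(s+B_\tau)_-+f(Z_\tau)-\kappa\tau].$$

The inequality $(s+B_\tau)_-\le B_\tau^2/(4s)$ gives $W^n_\kappa\le u(s,\cdot)\le W^n_{\kappa-\theta/(2s)}$ for large $s$. The function $k\mapsto W_k^n(z)$ is convex and locally bounded, uniformly in $z$. Thus $u-W^n_\kappa=O(1/s)$, and convexity gives $\partial_su=O(1/s^2)$. Both bounds are uniform in $z$.

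*Step 3: the conservation law.* Regard $U$ and $u$ as $L^2(\nu)$-valued functions of $s$. Conditioning on the first Poisson point gives

$$U=\big(n-\tfrac12\partial_s^2-\mathcal L\big)^{-1}\big[n\max(U,\theta|s|+f)-\kappa\big].$$

Let $\Pi_j$ be the spectral projection of $-\mathcal L$ onto $[0,j]$. It fixes constants, and $\mathcal L$ is bounded on its range. There the resolvent is convolution in $s$ with the kernel $H^{-1}e^{-|s|H}$, where $H=\sqrt{2(n-\mathcal L)}$. Hence $\Pi_jU$ is an even $C^2$ function, and $u_j=\Pi_ju$ satisfies

$$\tfrac12u_j''+\mathcal Lu_j=\Pi_j[\kappa-n(f-u)_+],\qquad u_j'(0)=-\theta. \tag{2.3}$$

Because $\mathcal L$ is self-adjoint,

$$\frac d{ds}\Big[\tfrac14\|u_j'\|^2-\tfrac12\mathcal E(u_j)\Big]=\big\langle[\kappa-n(f-u)_+]\,\Pi_ju'\big\rangle .$$

Integrate over $(0,\infty)$ and then let $j\to\infty$. Step 2 supplies the boundary values at infinity and justifies dominated convergence. The limiting integrand is the derivative of $\kappa\langle u\rangle+\frac n2\|(f-u)_+\|^2$. We obtain

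$$I_\kappa(U(0))=\frac{\theta^2}4+I_\kappa(W_\kappa^n). \tag{2.4}$$

*Step 4: the energy at the origin.* For $|s|\le R$, wait until $|s+B|=R$ and stop at the next Poisson point. This gives

$$U(s,z)-\theta|s|-f(z)\ge\kappa(R-|s|)^2-2L-\kappa/n .$$

For large $n$ the right side is positive on $|s|\le R/2$, so the penalty in (2.3) vanishes there. Solving the resulting linear equation and using evenness gives

$$U(0)-\langle U(0)\rangle=\operatorname{sech}\!\Big(R\sqrt{-\mathcal L/2}\Big)\big[U(R/2)-\langle U(R/2)\rangle\big].$$

The function $U(R/2)$ is within $L$ of the constant obtained when $f=0$. The bracket therefore has norm at most $L$. Since $\cosh x\ge\sqrt2\,x$,

$$\mathcal E(U(0))\le L^2\sup_{\lambda\ge0}\lambda\operatorname{sech}^2\!\big(R\sqrt{\lambda/2}\big)\le L^2/R^2 .$$

Equations (2.2) and (2.4) now give

$$\langle U(0)\rangle-\kappa R^2=\frac1\kappa\int_0^\kappa\langle W_k^n\rangle\,dk-\frac{\mathcal E(U(0))}{2\kappa},$$

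which is (2.1) for Poisson stopping.

Finally, let $n\to\infty$. Restricted values never exceed unrestricted ones. Moving any integrable stopping time to the next Poisson point changes its payoff by $o(1)$, by right-continuity and boundedness of $f(Z)$. Thus the values converge, and so does the integral, by bounded convergence. $\square$

### 2.2 Reduction to the Auxiliary Problem

Start the stand at $\ell$ and normalize $\psi(b)=q(b)$. Since $\infty$ is natural, $e^{-\alpha t}\psi(X(t))/\psi(\ell)$ is a martingale [14]. Use it as a density process to define a measure $Q$, and write $Q[\cdot]$ for expectation. The market remains stationary and independent of $X$.

Measure time in market units, so that $X_t=X(\varepsilon t)$, and set

$$\xi_t=\frac1{\sqrt\varepsilon}\int_b^{X_t}\frac{dx}{\sigma(x)},\qquad \Lambda_t=\frac{M-(G/\psi)(X_t)}\varepsilon,\qquad \Gamma_t=(q/\psi)(X_t).$$

Put $\Lambda_\infty=M/\varepsilon$ and $\Gamma_\infty=0$. For every stopping time,

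$$E\big[e^{-\alpha\varepsilon\tau}\{G(X_\tau)+\varepsilon q(X_\tau)f(Z_\tau)\};\tau<\infty\big]=\psi(\ell)\,[M+\varepsilon J(\tau)],$$

where

$$J(\tau)=Q[\Gamma_\tau f(Z_\tau)-\Lambda_\tau].$$

Fix a small $\delta>0$ and let $\mathcal N=\{x:|\int_b^x dv/\sigma(v)|\le\delta\}$. We need four facts.

**(F1)** On $|\xi|\le R$, with $R$ fixed, $\Lambda-\kappa\xi^2\to0$ and $\Gamma\to1$ uniformly as $\varepsilon\to0$. This follows from $(G/\psi)''(b)=-2\kappa/\sigma^2(b)$. On this set $\xi$ has unit volatility and drift $O(\sqrt\varepsilon)$. By Girsanov's theorem, its law up to the exit time converges in total variation to that of Brownian motion, uniformly in the starting point.

**(F2)** On $\mathcal N$ we have $\Lambda\ge c\xi^2$ and $\frac12\le\Gamma\le2$. Off $\mathcal N$, and at time $\infty$, Condition 1.1(b) gives $\Lambda\ge c(1+\Gamma)/\varepsilon$.

**(F3)** Let $\hat\psi$ be the positive decreasing solution of $A\hat\psi=\alpha\hat\psi$ with $\hat\psi(b)=\psi(b)$. Then $S=1-\hat\psi/\psi$ is a scale function under $Q$, with $S(0+)=-\infty$, $S(b)=0$ and $S(\infty)=1$. Thus $X_t\to\infty$ under $Q$. Any finite nonnegative convex function of $S(X_t)$ that vanishes for $S\le0$ is a bounded submartingale.

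**(F4)** For $x\in\mathcal N$ and calendar time $t\ge0$,

$$E_x[e^{-\alpha t}G(X(t))]\ge G(x)-Ct,\qquad E_x[e^{-\alpha t}q(X(t))]\le C.$$

For $x=b$ and $t\to0$, the first constant may be replaced by $\kappa q(b)+o(1)$, and the second expectation tends to $q(b)$. For the statements about $G$, apply Dynkin's formula to a $C^2$ minorant that equals $G$ on $\mathcal N$ and is constant off a compact set. Those about $q$ follow from Condition 1.1(c) and the maximal inequality for $e^{-\alpha t}\psi(X(t))$.

**Lemma 2.2** *Suppose also that $|f|\le L$. As $\varepsilon\to0$, uniformly for fixed $L$,*

$$\sup_\tau J(\tau)=\overline w(\kappa)+o(1),\qquad \sup_{\tau\ \text{two-step}}J(\tau)=w(\kappa)+o(1).$$

*For each fixed accuracy there is an $R$ such that, for small $\varepsilon$, the first supremum is attained to that accuracy by a rule with $|\xi_\tau|\le R$, and the second by a rule with level $b$ and delay at most $R$.*

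*Proof.* Constants in this proof may depend on $L$. We let $\varepsilon\to0$ before $R\to\infty$. By (F2),

$$\Gamma f-\Lambda\le2L-(1-C\varepsilon)\Lambda. \tag{2.5}$$

*General rules.* We compare the forest problem with the problem in (2.1), writing $\xi=|B|-R$ in the latter. For large $R$ and small $\varepsilon$, both have the following properties.

1. All payoffs are at most $C$. Stopping in $\xi\le-R/2$ pays less than $-L$, whereas waiting until $\xi=0$ pays at least $-L$.
2. From $\xi=R$, no rule earns more than $-\kappa R^2+C$, and immediate stopping earns at least $-\kappa R^2-C$.

Only the upper bound in the second property needs comment. For Brownian motion it is Jensen's inequality. For the forest, write $M-G/\psi=(\kappa'+o(1))S^2$ near $b$. Take the function $(1-R^{-2})\kappa'S_+^2$ up to a small positive value of $S$, and continue it along its tangent. By Condition 1.1(b) and $S\le1$, this is a convex minorant of $\varepsilon\Lambda$ if that value is small enough. Now apply (F3) and (2.5).

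It follows that a nearly optimal rule reaches $R$ with probability at most $C/R^2$. Requiring it to stop there costs at most $C/R^2$. Impose this requirement in both problems.

For either problem, let $v(\xi,z)$ be the resulting value function and put $v_*=\langle v(-R/2,\cdot)\rangle$. Stopping to the left of $-R/2$ is never useful, and the passage time to $-R/2$ is independent of $Z$. So $v_*$ is the value from the original starting point. If $T$ is the passage time from $-R$ to $-R/2$, Condition 1.2(a) and (F1) give

$$\|v(-R,\cdot)-v_*\|\le C\,E e^{-T/C_0}=o(1). \tag{2.6}$$

For a number $a$, let $\Psi(a)$ be the value of the following problem. A Brownian motion $\xi$ starts at $-R/2$ and the market is stationary. Stopping pays $f-\kappa\xi^2$ and is compulsory at $R$. Reaching $-R$ first ends the problem with payment $a$. This last event has probability at most $3/4$, so $\Psi$ is Lipschitz with constant $3/4$.

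Apply dynamic programming at the exit time from $(-R,R)$. That time is independent of $Z$, so the market then has law $\nu$. By (2.6) and (F1), both problems satisfy $v_*=\Psi(v_*)+o(1)$. Their values consequently differ by $o(1)$. Theorem 2.1 proves the assertions about general rules.

*Two-step rules.* Fix $T,\eta>0$. For large $R$ and then small $\varepsilon$,

$$Q_x[\xi_t^2\wedge R^2]\ge(t\wedge T)-\eta\qquad\text{for all }x\text{ and }t. \tag{2.7}$$

Indeed, the Markov property reduces this to $t\le T$. If $|\xi_0|\le2R$, use (F1) and $E[(\xi_0+B_t)^2\wedge R^2]\ge E[B_t^2\wedge R^2]$. Otherwise, the probability of entering $[-R,R]$ by time $T$ is less than $1/2$.

By (F1) and (2.5), the payoff is at most $f-\kappa(\xi^2\wedge R^2)+o(1)$. Let $\vartheta$ be the delay, and restart the market clock when the chosen level is reached. The restarted market is stationary, and both it and $\vartheta$ are independent of the subsequent growth. Hence

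$$J\le E[f(Z_\vartheta)-\kappa(\vartheta\wedge T)]+\kappa\eta+o(1),$$

where $f(Z_\infty)$ is read as $-L$. For a nearly optimal rule this forces $P(\vartheta>T)\le C/T$. Replacing $\vartheta$ by $\vartheta\wedge T$ gives

$$J\le w(\kappa)+C/T+\kappa\eta+o(1).$$

Conversely, a nearly optimal rule for $w(\kappa)$ can be cut off at $T$ at a cost of $C/T$. Use it as the delay after reaching $b$ and apply (F4). Letting $T\to\infty$ and $\eta\to0$ completes the proof. $\square$

### 2.3 Unbounded Prices

The next result also allows a small change in the value of the land after the intervention.

**Theorem 2.3** *Assume Conditions 1.1 and 1.2. Uniformly for $a$ in a bounded set,*

$$
\begin{aligned}
&\sup_\tau E_\ell\big[e^{-\alpha\varepsilon\tau}\{G(X_\tau)+\varepsilon q(X_\tau)f(Z_\tau)+\varepsilon a\};\tau<\infty\big]\\
&\qquad=M\psi(\ell)+\varepsilon\frac{\psi(\ell)}{\psi(b)}\big[q(b)\overline w(\kappa)+a\big]+o(\varepsilon).
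\end{aligned}
$$

*For two-step rules the same formula holds with $w$ in place of $\overline w$. In each class the supremum is attained up to $o(\varepsilon)$ by rules that stop only when $\varepsilon f\ge-1$.*

*Proof.* First take $a=0$. Let $f^L$ be $f$ truncated to $[-L,L]$, where $L\ge C_0$, and let $J^L$ be the corresponding functional. Put $m(z)=E_z\zeta$ and $p=2r/(r+2)>1$. For small $\varepsilon$, Lemma A.1 gives

$$\max\{J(\tau),J^L(\tau)\}\le C-\tfrac12Q[\Lambda_\tau], \tag{2.8}$$

with $C$ independent of $L$.

For the lower bound, take a rule from Lemma 2.2 for $f^L$. By Lemma A.2 its value is bounded below independently of $L$, so $Q[\Lambda_\tau]\le C$. Where $f(Z_\tau)\ge-L$, stopping earns at least the truncated payoff. Where $f(Z_\tau)<-L$, postpone the intervention until $f\ge-C_0$. This preserves the two-step form.

If $X_\tau\in\mathcal N$, independence and (F4) show that postponement has conditional payoff at least $-\Lambda_\tau-C(1+m(Z_\tau))$. The truncated payoff was at most $-\Lambda_\tau-L/2$. By (A.1), the loss is at most

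$$Q\big[(C(1+m(Z_\tau))-L/2)_+;X_\tau\in\mathcal N\big]\le CL^{1-p}.$$

The general rule never stops outside $\mathcal N$ when $\varepsilon$ is small. The two-step rule has bounded delay, so it does so with probability $o(\varepsilon)$ under both measures. That event contributes $o(1)$ to $J$, because $|G|+q\le C(1+\psi)$.

For the upper bound, (2.8) now shows that nearly optimal rules for $f$ have $Q[\Lambda_\tau]\le C$. For such rules, (A.1) and (A.2) give

$$J(\tau)\le J^L(\tau)+CL^{1-p}+o(1).$$

Let $\varepsilon\to0$ and then $L\to\infty$, using Lemmas 2.2 and A.2. This proves both formulas when $a=0$. Letting $L$ grow sufficiently slowly as $\varepsilon\to0$ gives rules with the last property.

For general $a$, the added term is $O(\varepsilon)$, so nearly optimal rules still have $Q[\Lambda_\tau]\le C$. Then $X_\tau\to b$ in $Q$-probability. Also

$$E[e^{-\alpha\varepsilon\tau};X_\tau\le x]\le\hat\psi(\ell)/\hat\psi(x)\longrightarrow0\qquad(x\downarrow0).$$

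Therefore $Ee^{-\alpha\varepsilon\tau}=\psi(\ell)Q[1/\psi(X_\tau);\tau<\infty]\to\psi(\ell)/\psi(b)$, which gives the added term. $\square$

## 3 The Wicksell and Faustmann Problems

### 3.1 Reduction to a Single Intervention

We return to calendar time. The market is not stationary at an intervention, because the manager has selected a favorable price. The remaining task is to show that this selection is forgotten before the next sale.

**Theorem 3.1** *Let the market be stationary, reversible and independent of growth, and assume Conditions 1.1 and 1.2. Then both expansions (1.5) hold for the Wicksell and Faustmann problems. The errors are uniform over markets with the same $C_0$ and $r$.*

*Proof.* Suppose regime $y$ starts at a stopping time $\tau$, and let $\tau'$ be the time at which it reaches $\ell_y$. We first show that, for $h\in L^2(\nu)$,

$$\Big|E\big[e^{-\alpha\tau'}\{h(Z(\tau'/\varepsilon))-\langle h\rangle\}\big]\Big|\le C\varepsilon^2\|h\|\,(Ee^{-\alpha\tau})^{1/2}. \tag{3.1}$$

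Choose a level between the support of $\pi_y$ and $\ell_y$. Splitting the passage there gives $\tau'=\tau+T_1+T_2$, where $T_1$, $T_2$ and $(\tau,Z)$ are independent. Since $P(T_1\le t)=O(t^2)$, the function

$$\tilde h=E\big[e^{-\alpha T_1}P_{T_1/\varepsilon}(h-\langle h\rangle)\big]$$

satisfies $\|\tilde h\|\le Ee^{-T_1/(C_0\varepsilon)}\|h\|\le C\varepsilon^2\|h\|$.

A diffusion passage time between two interior points, conditioned to be finite, is the sum of an exponential variable and an independent nonnegative variable [16]. Thus $T_2$ has a bounded density on $(0,\infty)$, and

$$E\big[e^{-\alpha(\tau+T_2)}\tilde h(Z((\tau+T_2)/\varepsilon))^2\big]\le C\,E\int_0^\infty e^{-\alpha t}\tilde h(Z(t/\varepsilon))^2dt\le C\|\tilde h\|^2 .$$

By the Markov property, the expectation in (3.1) equals $E[e^{-\alpha(\tau+T_2)}\tilde h(Z((\tau+T_2)/\varepsilon))]$. The Cauchy–Schwarz inequality proves (3.1).

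Now define $a_y$ by

$$a_y=D_y\,[\,q_y(b_y)\overline w_y(\kappa_y)+a_{y+1}\,],$$

with $a_{N+1}=0$ for the Wicksell problem and $a_{N+1}=a_1$ for the Faustmann problem. These numbers are uniformly bounded by Lemma A.2, and $a_1=\sum_yd_yq_y(b_y)\overline w_y(\kappa_y)$. Put $K^\varepsilon_y=K_y+\varepsilon a_y$.

Let $h_y(z)$ be the value, starting from $(\ell_y,z)$, of one intervention that pays (1.2) plus $K^\varepsilon_{y+1}$. Lemma A.1(c) gives $\|h_y\|\le C$, and Theorem 2.3 gives

$$\frac{\int\psi_y\,d\pi_y}{\psi_y(\ell_y)}\,\langle h_y\rangle=K_y^\varepsilon+o(\varepsilon). \tag{3.2}$$

Consider any policy, with intervention times $\tau_i$ and payments $R_i$, and put $\tau_0=0$. Because each regime must reach its minimum size, $Ee^{-\alpha\tau_i}\le\varrho^i$ for a fixed $\varrho<1$. If intervention $i$ has type $y$, then (3.1) and (3.2) imply

$$E\big[e^{-\alpha\tau_i}(R_i+K^\varepsilon_{y+1})\big]-K_y^\varepsilon Ee^{-\alpha\tau_{i-1}}\le o(\varepsilon)\,\varrho^{(i-1)/2}, \tag{3.3}$$

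uniformly in $i$ and in the policy. The same estimates, with Lemma A.1(c), show that the discounted positive parts of the payments have summable expectations. Summing (3.3) gives $V^\varepsilon\le K_1^\varepsilon+o(\varepsilon)$.

For the reverse inequality, use the rule from Theorem 2.3 in each regime, and let $h_y(z)$ be its payoff. Since it stops only when $\varepsilon f_y\ge-1$, this payoff is bounded below, and again $\|h_y\|\le C$. Now (3.3) holds with absolute values, and summing gives the lower bound.

For two-step policies, replace $\overline w_y$ by $w_y$. In the upper bound, define $h_y$ using the policy's level $x_y$, so that (3.2) holds as an upper bound uniformly in that level. The rest of the argument is unchanged. $\square$

**Corollary 3.2** *Under Condition 1.2, $\overline w(\kappa)\ge w(\kappa/2)\ge w(\kappa)$. Moreover $\overline w(\kappa)>w(\kappa)$ unless $f$ is constant $\nu$-almost everywhere.*

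*Proof.* The function $w$ is convex and nonincreasing, so Jensen's inequality gives the first claim. If $\overline w(\kappa)=w(\kappa)$, then $w$ is constant on $(0,\kappa]$, and hence on $(0,\infty)$.

Hitting times of sets of positive measure are integrable, so $w(0+)\ge\operatorname{ess\,sup}f$. If $w$ is constant, (A.4) shows that nearly optimal times tend to zero in mean as $k\to\infty$. Right-continuity and the uniform integrability in (A.4) then give $w\le\langle f\rangle$. Thus $f$ is constant almost everywhere. $\square$

The quantity $w(\kappa/2)$ is the two-step premium in a market that runs twice as fast. To first order, watching growth and price together is therefore worth at least a doubling of the speed of the market.

### 3.2 Selling Prices and Cutting Sizes

Fix a market. Put $W_y(z)=\sup_\tau E_z[f_y(Z_\tau)-\kappa_y\tau]$, and let $\sum^{(y)}$ denote summation over the finite intervention times of type $y$.

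**Theorem 3.3** *Under the hypotheses of Theorem 3.1, consider any policies whose values are $V^\varepsilon-o(\varepsilon)$.*

(a) *Let $h$ belong to the domain of $\mathcal L$, with $h$ and $\mathcal Lh$ bounded and $h(Z)$ right-continuous. Then*

$$E\sum\nolimits^{(y)}e^{-\alpha\tau}q_y(X(\tau-))\,h(Z(\tau/\varepsilon))\longrightarrow d_yq_y(b_y)\Big(\langle h\rangle-\frac{\langle W_y\mathcal Lh\rangle}{\kappa_y}\Big).$$

*If $(\vartheta_k)$ is a measurable family of optimal rules for (1.3), the last factor equals $\kappa_y^{-1}\int_0^{\kappa_y}Eh(Z_{\vartheta_k})\,dk$.*

(b) *Let $\chi$ be continuous, with compact support in $(0,\infty)$, and equal to $(x-b_y)^2$ near $b_y$. Then*

$$E\sum\nolimits^{(y)}e^{-\alpha\tau}\chi(X(\tau-))=\varepsilon\,d_y\,\sigma_y^2(b_y)\,\frac{\overline w_y(\kappa_y)-w_y(\kappa_y)}{\kappa_y}+o(\varepsilon).$$

*Proof.* Drop the index $y$ and display the dependence of $\overline w$ on $f$. For small $t$,

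$$\overline w(\kappa;f+th)\le\overline w(\kappa;f)+t\Big(\langle h\rangle-\frac{\langle W\mathcal Lh\rangle}\kappa\Big)+\frac{t^2\mathcal E(h)}{2\kappa}. \tag{3.4}$$

For bounded $f$, insert $W^n_\kappa+th$ in the functional $I_\kappa$ associated with $f+th$, use (2.2), and let $n\to\infty$. In general, apply this to $f^L$ and let $L\to\infty$. Lemma A.2 gives convergence of the corresponding functions $W$ in $L^1(\nu)$. It also gives convergence of the left side, because for $|th|\le1$,

$$(f+th)\wedge(L-1)\le f^L+th\le(f+th)\vee(1-L).$$

Let $H_\varepsilon$ be the expectation in (a). Replacing $f$ by $f+th$ changes the payoff of the given policy by $\varepsilon tH_\varepsilon$. Theorem 3.1, applied to both markets, yields

$$tH_\varepsilon\le d\,q(b)\,[\overline w(\kappa;f+th)-\overline w(\kappa;f)]+o(1).$$

Use (3.4), let $\varepsilon\to0$, and then let $t\to0$ from either side. This proves the limit. For the second assertion, integrate $w(k;f+th)\ge w(k;f)+tEh(Z_{\vartheta_k})$ and compare with (3.4).

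For (b), replace $g$ by $g+t\chi$. When $|t|$ is small, Condition 1.1 persists with the same levels and constants $K_y$, while $\kappa$ becomes $\kappa-t\sigma^2(b)/q(b)$. Repeat the preceding argument, using $\overline w'(\kappa)=(w(\kappa)-\overline w(\kappa))/\kappa$. $\square$

Thus, in the limit, the optimal manager obtains the same distribution of prices as a pure market timer whose waiting cost is drawn uniformly from $(0,\kappa_y)$.

### 3.3 Examples

**Diffusion prices.** Let $f(z)=z$, where $Z$ is a one-dimensional diffusion with inaccessible endpoints and finite mean that satisfies Condition 1.2. Write $\mu_Z$ and $\sigma_Z$ for its continuous coefficients, and $\nu(z)$ and $F(z)$ for its stationary density and distribution function. The mean upward passage time has derivative $T'=2F/(\sigma_Z^2\nu)$; compare [9, Appendix C]. Suppose that $T'$ is increasing.

The value of (1.3) from $z$ is then $z+\int_z(1-kT'(v))_+\,dv$, with the integral taken to the right endpoint. Indeed, this is the payoff from stopping on $\{kT'\ge1\}$. It is $C^1$ and dominates $z$. Its generator equals $k$ below the threshold and $\mu_Z\le1/T'\le k$ above it. Itô's formula and (A.4) complete the verification. Averaging gives

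$$w(\kappa)=\langle f\rangle+\int F\,(1-\kappa T')_+\,dz,\qquad \overline w(\kappa)=\langle f\rangle+\int F\,\omega(\kappa T')\,dz,$$

where $\omega(x)=1-x/2$ for $x\le1$ and $\omega(x)=1/(2x)$ for $x\ge1$. The selling law in Theorem 3.3 has density $(1-\mu_Z/\kappa)\nu$ on $\{\kappa T'>1\}$.

For the Ornstein–Uhlenbeck process $dZ=-Z\,dt+\sqrt2\,dB$, we have $T'=\Phi/\varphi$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. At $\kappa=\sqrt{2/\pi}$ the threshold is zero. Since $\int_{-\infty}^0\Phi^2/\varphi=\frac12\log2$,

$$w(\kappa)=\frac{1-\log2}{\sqrt{2\pi}}\approx0.122,\qquad \overline w(\kappa)=\frac{1-\frac12\log2+\frac\pi4}{\sqrt{2\pi}}\approx0.574 .$$

The best two-step policy collects about 21% of the available premium. As $\kappa\to\infty$ this share tends to zero, since $\overline w(\kappa)\sim1/(2\kappa)$ while $w(\kappa)$ decays faster than every power.

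**Rare price peaks.** Speed up this Ornstein–Uhlenbeck process by the factor $1/(u\varphi(u))$, take $f(z)=u(z-u)$, and let $u\to\infty$. Condition 1.2 holds with common constants. Part (b) follows from the standard bound $P(\max_{t\le1}Z_t>v)\le Cv\varphi(v)$, $v\ge1$, for the original process, and part (c) follows from Kac's moment formula. The formulas above give

$$w(\kappa)\to-\log\kappa-1,\qquad \overline w(\kappa)\to-\log\kappa .$$

In this limit, joint observation is worth a factor $e$ in the speed of the market. By uniformity, $u$ may depend arbitrarily on $\varepsilon$. In particular, the mean price $1-\varepsilon u^2$ need not be close to the planning price.

**Restricted access.** Let $Z$ be a two-state chain, with $f=0$ when the site is accessible and $f$ sufficiently negative otherwise. If $\bar\zeta$ is the stationary mean wait for access, then $w(k)=-k\bar\zeta$ for $k\le\kappa$. Hence $\overline w(\kappa)=-\kappa\bar\zeta/2$, and the factor two in Corollary 3.2 cannot be improved. A deterministic grid is not covered by our hypotheses. Its mean wait is half a step, however, and the constants simulated in [6] correspond to a loss of approximately a quarter of a step.

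**Growth models.** In the mean-reverting model of [9] with $0$ inaccessible, $\psi_y\ge1$ has a positive second derivative and grows exponentially. With affine profits and linear volumes, Condition 1.1 therefore holds whenever each $G_y$ is tangent to $M_y\psi_y$ above $\ell_y$.

The condition also holds for $N=1$, geometric Brownian motion with drift less than $\alpha$, $g(x)=x-I$ with $I>0$, and $q(x)=x$ in the Wicksell problem, provided $\ell$ is below the optimal level. Here $\psi=x^\gamma$ with $\gamma>1$, and

$$V^\varepsilon=V^0\Big[1+\varepsilon\gamma\,\overline w\big(\tfrac12\sigma^2(\gamma-1)\big)\Big]+o(\varepsilon).$$

This values an investment option whose underlying has independent long-term and short-term components, in the spirit of Schwartz and Smith [13].

## 4 Concluding Remarks

For the markets considered here, the constant-price theory gives the correct first-order value once the price is chosen by (1.4). Computing that price requires only the constant-price solution and the short-term problem (1.3). Earning it requires the manager to keep watching the stand while waiting for the market.

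The proof obtains nearly optimal policies from local stopping problems, but it does not give their boundaries in closed form. No numerical error bound is claimed for a particular $\varepsilon$. The conservation law uses both reversibility and independence, and we make no claim for irreversible markets or for prices correlated with growth.

## Appendix A Moment Estimates

Use the notation of Section 2, with $p=2r/(r+2)$ and $m(z)=E_z\zeta$. Let $F$ denote either $f_+$ or $1+m$. In both cases

$$E\sup_{t\le1}F(Z_t)^r\le C.$$

For $1+m$, note that $m(Z_t)\le1+E[\zeta^{(1)}\mid\mathcal F_t]$ for $t\le1$, where $\zeta^{(1)}$ is the corresponding wait from time $1$. Then apply Doob's inequality.

**Lemma A.1** *For small $\varepsilon$ and every stopping time $\tau$, the following hold.*

(a)
$$\big\|F(Z_\tau)1_{\{X_\tau\in\mathcal N\}}\big\|_{L^p(Q)}\le C(1+Q[\Lambda_\tau])^{1/2}. \tag{A.1}$$

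(b)
$$Q[\Gamma_\tau f_+(Z_\tau);X_\tau\notin\mathcal N]\le C\varepsilon^{1-2/r}(1+Q[\Lambda_\tau]). \tag{A.2}$$

(c) *The function $z\mapsto\varepsilon E_{\ell,z}\sup_te^{-\alpha t}q(X(t))f_+(Z(t/\varepsilon))$ has $L^2(\nu)$ norm at most $C$.*

*Proof.* (a) Put $u_0=\delta/\sqrt\varepsilon$ and consider the scales $u=2^{-j}u_0\ge1$. For $u<u_0$, let $\mathcal T_u$ be the set of times at which $|\xi|\le u$ and $\xi$ has not yet exceeded $u$. Let $\mathcal T_{u_0}$ be the set of all times spent in $\mathcal N$.

Cover $\mathcal T_u$ greedily by unit intervals. During each interval, $\xi$ remains in $[-2u,2u]$ with conditional probability at least $c$. By the Green function formula in the scale $S$, the expected time spent in $[-2u,2u]$ before reaching $2u$ is at most $Cu^2$. For $u=u_0$ this bound holds for the total time, since $S(\infty)=1$. The expected number of covering intervals is therefore at most $Cu^2$.

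These intervals are independent of $Z$. Consequently $\Xi=\max_u u^{-1}\sup_{t\in\mathcal T_u}F(Z_t)$ satisfies

$$Q[\Xi^r]\le C\sum_uu^{2-r}\le C .$$

Put $\rho=u_0\wedge\max(1,|\xi_\tau|,\sup_{t\le\tau}\xi_t)$, with $\rho=u_0$ if $\tau=\infty$. On $\{X_\tau\in\mathcal N\}$ we have $F(Z_\tau)\le2\Xi\rho$. Doob's inequality for $S(X)_+$ and (F2) give $Q[\rho^2]\le C(1+Q[\Lambda_\tau])$. Hölder's inequality proves (A.1).

(b) The maximal inequality gives $E\sup_t(e^{-\alpha t}\psi(X(t)))^\beta<\infty$. Hence Condition 1.1(c) implies

$$\sum_{j\ge0}E_\ell\sup_{j\le t\le j+1}e^{-\alpha t}q(X(t))<\infty. \tag{A.3}$$

Split the expectation in (A.2) according to whether $f\le\eta/\varepsilon$. By (F2), the first part is at most $C\eta Q[\Lambda_\tau]$. Write the second under the original measure. Independence, (A.3) and Condition 1.2(b) bound it by $C\varepsilon^{-1}(\varepsilon/\eta)^{r-1}$. Choose $\eta=\varepsilon^{1-2/r}$.

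(c) The supremum of $f_+(Z(t/\varepsilon))$ over a unit interval of calendar time has $L^r$ norm at most $C\varepsilon^{-1/r}$. Independence, (A.3) and Minkowski's inequality give the bound $C\varepsilon^{1-1/r}$. $\square$

**Lemma A.2** *For fixed $\kappa>0$, the values $w(\kappa;\tilde f)$ and $\overline w(\kappa;\tilde f)$ are uniformly bounded over $L\ge C_0$ and $f\wedge L\le\tilde f\le f\vee(-L)$. As $L\to\infty$, they converge uniformly to $w(\kappa;f)$ and $\overline w(\kappa;f)$. The corresponding value functions of (1.3), with $k=\kappa$, converge in $L^1(\nu)$.*

*Proof.* Choose $1/r<\beta_0<1/2$. The variable $\sup_{j\ge0}2^{-j\beta_0}\sup_{t\le2^j}F(Z_t)$ has $r$th moment at most $C\sum_j2^{j(1-r\beta_0)}<\infty$. Hölder's and Jensen's inequalities give

$$\|F(Z_\tau)\|_{L^p}\le C(1+E\tau)^{\beta_0}. \tag{A.4}$$

Using the rule $\zeta$ for the lower bound, we obtain

$$-C(1+k)\le w(k;\tilde f)\le C\big(1+k^{-\beta_0/(1-\beta_0)}\big).$$

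Both bounds are integrable at zero. Moreover, nearly optimal rules satisfy $E\tau\le C_k$, where $C_k$ is locally bounded on $(0,\infty)$.

By (A.4), replacing $f$ by $f\wedge L$ costs at most $C_kL^{1-p}$. Given a nearly optimal rule for $f\vee(-L)$, postpone it until $f\ge-C_0$ whenever $f(Z_\tau)<-L$. This gives a rule for $f$ and loses at most

$$E(C_0+km(Z_\tau)-L)_+\le C_kL^{1-p}.$$

Thus $w(k;f\vee(-L))-w(k;f\wedge L)\le C_kL^{1-p}$. The integrable bounds give the assertion about $\overline w$. The value functions are ordered and their $\nu$-means are these values of $w$, which gives convergence in $L^1(\nu)$. $\square$
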